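# Inlier Rate Estimation Beyond Translations: Global and Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The inlier rate estimator (IRE) of Litman, Korman, Bronstein and Avidan selects the rate at which the set of nearly optimal transformations is smallest. They proved that the true rate is a local minimizer for 2D translations under uniform noise, and conjectured that much more is true. We first show that in their uniform model, which ignores the image frame, the true rate is a *global* minimizer for *every* family of transformations and *every* tolerance. We then restore the frame and allow non-uniform, piecewise continuous densities with a gap between the inlier and outlier levels. For smooth identifiable families on a compact domain with rounded corners, including homographies, and for small tolerances, the true rate is the unique minimizer on any prescribed compact interval around it in $(0,1)$. Under the same assumptions and finite VC dimension, IRE on $n$ matches and a fine grid finds the number of inliers to within $O(\log n)$ with high probability. Finally, we show that exact recovery fails in general for Gaussian noise, and compute the limiting bias.

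## 1. Introduction

Fitting a transformation to point matches requires deciding how many of the matches to trust. RANSAC [6] leaves this decision to a user-supplied threshold. Litman *et al.* [7] proposed to read it off the data. For each candidate rate $p$, they measure the volume $V_\delta(p)$ of transformations whose $p$-quantile error is within $\delta$ of the best possible, and they return the rate of least volume.

The method was designed for homographies, but its analysis covers only translations. A translation displaces all points equally, so the nearly optimal set is a disc, and its radius can be differentiated in $p$. For richer groups this set has no such description.

We avoid describing it. Instead, we show that the nearly optimal set at the true rate *fits inside* the set at a wrong rate. Under uniform noise this is a literal inclusion. Under asymmetric noise the best fit drifts with $p$, and for nearby rates the inclusion holds after a shift. It holds with enough room to survive the passage to finitely many matches and finitely many transformations.

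### 1.1. Prior work

**Analysis of IRE.** The closest result, and the only guarantee for IRE that we know of, is Proposition 1 of [7]. It concerns translations, uniform inliers and outliers, and infinitely many matches. Although stated as a global minimum, what is proved is a local minimum, in a region of the model parameters. The authors conjecture an extension to other groups and distributions, and suggest Gaussian noise as an example. The estimator, the uniform model and the reduction to intersections of discs are all taken from [7].

**Other threshold-free techniques.** Minimizing a fixed error quantile goes back to Rousseeuw [11]. MINPRAN [12] and ORSA [8] choose the inlier set by its significance against a background model. RECON [10] compares the residuals of different hypotheses. Recent methods estimate the noise scale [5] or marginalize it in a Gaussian–uniform mixture [9]. These works optimize criteria other than $V_\delta$.

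**Densities with a jump.** It is classical that a jump in a density can be located faster than $n^{-1/2}$ [2]. Chernozhukov and Hong [3] develop likelihood inference for regression models with such a jump. This phenomenon underlies our finite-sample rate. What is new here is that IRE attains such a rate, without any knowledge of the densities.

### 1.2. Contributions

First, in the model of [7], we prove global minimality for all families and tolerances, and determine when the minimizer is unique (Theorem 1). Second, for regular families and small tolerances, we replace uniformity by a density gap, with candidate rates kept away from 0 and 1 (Theorem 2). Third, in that setting, we bound the error of the discrete algorithm on a finite sample, for families of finite VC dimension (Theorem 3). Section 4 shows that neither the gap nor the exclusion of $p=1$ can simply be dropped.

## 2. Method

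**Preliminary definitions.** A match is a pair $m=(x,y)$ of points in the plane. The source $x$ has a density $f_1$ with compact support $X$, and the target $y$ has conditional density $f(y|x)$. We write $\mathbb E$ for expectation over $x$, and $B_r(z)$ for a closed ball, centered at the origin if $z$ is omitted.

Let $\mathcal T$ be a set of continuous maps $X\to\mathbb R^2$, with the uniform metric and a finite Borel measure $\mathrm{Vol}$. It contains the true transformation $t^\star$. Put
$$\mathrm{err}(t,m)=|y-t(x)|,\qquad d_t(x)=|t(x)-t^\star(x)|.$$
Following [7], define
$$p_t(r)=\mathbb P\{\mathrm{err}(t,m)\le r\},\qquad r_t(p)=\min\{r:p_t(r)\ge p\},\qquad r_{\min}(p)=\min_t r_t(p),$$
$$\Omega_\delta(p)=\{t: p_t(r_{\min}(p)+\delta)\ge p\},\qquad V_\delta(p)=\mathrm{Vol}\,\Omega_\delta(p).$$
Equivalently, $\Omega_\delta(p)$ consists of the $t$ with $r_t(p)\le r_{\min}(p)+\delta$. Throughout, $\delta>0$.

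**The discrete estimator.** Suppose $\mathcal T=\{t_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^\eta$. An *$\varepsilon$-grid* is the intersection of $\Theta$ with any translate of $\varepsilon\mathbb Z^\eta$. The homography sample of [7] is built from such a lattice, with the images of the four corners as coordinates.

> **Algorithm IRE** ([7], with separate grid step and tolerance)
>
> **Input:** $n$ matches; an $\varepsilon$-grid $S$; a tolerance $\delta$; a range $[p_-,p_+]$.
>
> 1. For $\theta\in S$, let $e_k(\theta)$ be the $k$-th smallest match error of $t_\theta$.
> 2. For each integer $k\in[np_-,np_+]$, count the $\theta\in S$ with $e_k(\theta)\le\min_S e_k+\delta$.
> 3. Return any $\hat k$ of least count, any minimizer $\hat\theta$ of $e_{\hat k}$, and $\hat r=e_{\hat k}(\hat\theta)$.

## 3. Theoretical Guarantees for IRE

### 3.1. Generative models for matches

As in [7], a match is an *inlier* if $y$ lies in $B^\star(x)=B_{r^\star}(t^\star(x))$, and $p^\star$ is the probability of this event.

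**The uniform model.** Here $f(y|x)=a$ on $B^\star(x)$ and $f(y|x)=b$ elsewhere, for constants $a>b>0$. In [7], $a=p^\star/(\pi r^{\star2})$ and $b=(1-p^\star)/(1-\pi r^{\star2})$. As in Eq. (15) there, the image frame is ignored. That is, we take
$$p_t(r)=b\pi r^2+(a-b)\,\mathbb E\,\psi(r^\star,r,d_t(x)),\tag{1}$$
where $\psi(r_1,r_2,d)$ is the area common to two discs of radii $r_1,r_2$ whose centers are $d$ apart.

**The gap model.** Here the frame is accounted for exactly. The target image is a closed rectangle $I_2$ whose interior contains every $B^\star(x)$, and $X$ is connected. The density $f(y|x)$ equals $a(x,y)$ on $B^\star(x)$, equals $b(x,y)$ on $I_2\setminus B^\star(x)$, and vanishes outside $I_2$. The functions $a,b$ are positive and continuous on $X\times I_2$, and for some $\gamma>0$,
$$a(x,y)\ge b(x,y')+\gamma\qquad\text{for all }x\in X,\ y\in B^\star(x),\ y'\in I_2\setminus B^\star(x).\tag{2}$$
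The noise may be biased, anisotropic and dependent on $x$. For example, (2) holds when any noise with a continuous positive density on the closed disc, such as a truncated Gaussian, is mixed with uniform clutter on $I_2$.

**Regular families.** We call $\{t_\theta:\theta\in\Theta\}$ *regular* if the following hold, with coordinates centered so that $t^\star=t_0$.

- **(R1)** $\Theta\subset\mathbb R^\eta$ is compact, $\eta\ge2$, and $0$ is an interior point. Its corners are rounded: $\Theta$ is a union of closed balls of one radius $R>0$. The measure $\mathrm{Vol}$ has a positive Lipschitz density on $\Theta$.
- **(R2)** $t_\theta(x)$ and its $\theta$-derivative are jointly continuous, for $\theta$ in a neighborhood of $\Theta$. We denote the derivative at $\theta=0$ by $J_x$.
- **(R3)** If $\theta\ne0$, then $\mathbb E\,d_{t_\theta}(x)>0$. If $h\neq0$, then $J_xh\ne0$ almost surely.

Conditions (R2) and (R3) hold for translations, Euclidean motions, similarities, affinities and homographies, in any smooth chart whose maps have no pole on $X$. Indeed, $t_\theta(x)-t^\star(x)$ and $J_xh$ are nonzero rational functions of $x$, so they vanish only on null sets. Both Lebesgue and Haar measure are allowed in (R1).

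### 3.2. The uniform model

**Theorem 1.** *In the uniform model, for every $\mathcal T$, $f_1$, $\delta>0$ and $p\in(0,1]$,*
$$\Omega_\delta(p^\star)\subseteq\Omega_\delta(p).$$
*Hence $p^\star$ is a global minimizer of $V_\delta$. If $\mathcal T$ is connected and $\mathrm{Vol}$ is positive on nonempty open sets, then $p^\star$ is the only minimizer if and only if $\Omega_\delta(p^\star)\ne\mathcal T$.*

*Proof.* By (1), $t^\star$ maximizes $p_t(r)$ for every $r$. So $r=r_{\min}(p)$ is the unique solution of
$$p=b\pi r^2+(a-b)\pi\min(r,r^\star)^2,$$
and $r=r^\star$ exactly when $p=p^\star$. Put $\kappa=b/(a-b)$. Rearranging $p_t(r+\delta)\ge p$ gives
$$t\in\Omega_\delta(p)\iff \mathbb E\,D_r(d_t(x))\le\pi\kappa\delta,\qquad D_r(d)=\frac{\pi\min(r,r^\star)^2-\psi(r^\star,r+\delta,d)}{2r+\delta}.\tag{3}$$
The bound $\pi\kappa\delta$ does not depend on $r$. We claim that
$$D_r(d)\le D_{r^\star}(d)\ \text{ for all }d\ge 0,\quad\text{strictly if }r\neq r^\star\text{ and }d>\delta.\tag{4}$$

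For $r\ge r^\star$, the numerator of $D_r(d)$ is nonnegative and nonincreasing in $r$, while the denominator increases strictly. Since $D_{r^\star}(d)>0$ for $d>\delta$, (4) follows in this case.

For $r\le r^\star$, shrinking the first disc gives
$$D_r(d)\le\frac{\pi r^2-\psi(r,r+\delta,d)}{2r+\delta},$$
with equality at $r=r^\star$. The right side vanishes for $d\le\delta$. For $\delta<s<2r+\delta$, the quantity $-\partial_s\psi(r,r+\delta,s)$ is the length of the common chord of the two circles. By Heron's formula this length is
$$\frac1s\sqrt{(s^2-\delta^2)\big((2r+\delta)^2-s^2\big)}.$$
Therefore, for $d>\delta$,
$$D_r(d)\le\int_\delta^d\sqrt{\Big(1-\frac{\delta^2}{s^2}\Big)\Big(1-\frac{s^2}{(2r+\delta)^2}\Big)_+}\;ds,\tag{5}$$
again with equality at $r=r^\star$. The integral is strictly increasing in $r$. This proves (4), and taking expectations proves the inclusion.

If $\Omega_\delta(p^\star)=\mathcal T$, then $V_\delta$ is constant. Otherwise $\Omega_\delta(p^\star)$ is a nonempty, closed, proper subset of a connected space, so it has a boundary point $t'$. By continuity, $\mathbb E D_{r^\star}(d_{t'})=\pi\kappa\delta>0$, so $d_{t'}>\delta$ with positive probability. For $p\ne p^\star$, (4) now gives $\mathbb E D_r(d_{t'})<\pi\kappa\delta$. An open neighborhood of $t'$ therefore lies in $\Omega_\delta(p)$. Its part outside $\Omega_\delta(p^\star)$ is nonempty and open, and so has positive volume. ∎

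The uniqueness condition is usually explicit. The maximum of $D_{r^\star}$ is $\pi r^{\star2}/(2r^\star+\delta)$, attained for $d\ge2r^\star+\delta$. If some $t\in\mathcal T$ has $d_t\ge 2r^\star+\delta$ throughout $X$, then (3) shows that $\Omega_\delta(p^\star)\ne\mathcal T$ exactly when
$$b\pi(r^\star+\delta)^2<p^\star .$$
In words, clutter alone must not supply mass $p^\star$ within radius $r^\star+\delta$.

### 3.3. Match probabilities in the gap model

For the rest of Section 3, fix a gap model and a regular family. Positive constants $c,C$ depend on these and may change from line to line. For $w=(\theta,\rho)\in\Theta\times\mathbb R$, put
$$A_w=\{m:\mathrm{err}(t_\theta,m)\le r^\star+\rho\},\qquad P(w)=\mathbb P(A_w).$$
Thus $P(0)=p^\star$. We show that $P$ is continuously differentiable at wrong radii and has a conical singularity at the origin.

**Lemma 1.**

1. $\mathbb P(A_w\triangle A_{w'})\le C|w-w'|$.
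2. *For $\rho\ge-r^\star$, $\ P(w)-p^\star\le C\rho_+-c|w|$. For $0\le\rho\le c$, $\ P(0,\rho)-p^\star\ge c\rho$.*
3. *$P$ is $C^1$ on $\{\rho>-r^\star,\ \rho\ne0\}$. On this set, $\partial_\rho P>0$ wherever $0<P<1$.*

*Proof.* (1) On the symmetric difference, $\mathrm{err}(t_\theta,m)$ is within $C|w-w'|$ of $r^\star+\rho$. This error has a uniformly bounded density, because both it and $f$ are bounded.

(2) Moving a disc of radius $r^\star$ a distance $d$ away from $B^\star(x)$ exchanges an inlier region of area at least $r^\star\min(d,r^\star)$ for an equal area outside $B^\star(x)$. By the gap condition,
$$p^\star-P(\theta,0)\ge\gamma r^\star\,\mathbb E\min(d_{t_\theta},r^\star)\ge c|\theta|.$$
Near $0$, the last inequality follows from $d_{t_\theta}(x)=|J_x\theta|+o(|\theta|)$ and (R3). Elsewhere it follows from (R3) and compactness. Together with part 1, this gives the first bound for $\rho\ge0$.

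For $-r^\star\le\rho<0$, monotonicity gives $p^\star-P(w)\ge c|\theta|$. Also $p^\star-P(0,\rho)\ge c|\rho|$, so part 1 gives $p^\star-P(w)\ge c|\rho|-C|\theta|$. These two inequalities imply $p^\star-P(w)\ge c|w|$. The second bound holds because $f$ is bounded below on $I_2$.

(3) Let $Q_x(z,r)=\int_{B_r(z)}f(y|x)\,dy$. Its weak derivatives in $r$ and $z$ are
$$r\int_{S^1}f(z+r\omega|x)\,d\omega\qquad\text{and}\qquad r\int_{S^1}f(z+r\omega|x)\,\omega\,d\omega.$$
A circle of positive radius $r\ne r^\star$ meets the discontinuity set $\partial B^\star(x)\cup\partial I_2$ in finitely many points. By bounded convergence, these derivatives are continuous at such radii. They are locally bounded uniformly in $x$, so $P(w)=\mathbb E\,Q_x(t_\theta(x),r^\star+\rho)$ is $C^1$ there.

If $\partial_\rho P=0$, then almost surely the circle misses the interior of $I_2$, so $Q_x\in\{0,1\}$. The map $x\mapsto Q_x(t_\theta(x),r^\star+\rho)$ is continuous on the connected support $X$. It is therefore constant, and $P\in\{0,1\}$. ∎

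To describe the singularity, give $X\times S^1$ the measure $dM=f_1(x)\,dx\,d\omega$. Write $a,b$ for the values of these functions at $(x,t^\star(x)+r^\star\omega)$, so that $a-b\ge\gamma$. For $w\in\mathbb R^{\eta+1}$, define
$$\ell(w)=\rho+\langle J_x\theta,\omega\rangle,\qquad \Phi(w)=r^\star\!\int\min\big(a\,\ell(w),\,b\,\ell(w)\big)\,dM .$$
The function $\Phi$ is Lipschitz and positively homogeneous. By (R3), if $w\neq0$ then $\ell(w)\ne0$ almost everywhere. Hence $\Phi$ is differentiable at every $v\ne0$, with
$$\langle\nabla\Phi(v),u\rangle=r^\star\!\int\big(b\,1_{\ell(v)>0}+a\,1_{\ell(v)<0}\big)\,\ell(u)\,dM.\tag{6}$$
In particular, $\partial_\rho\Phi(v)>0$.

**Lemma 2.** *The Lipschitz constant of $P-p^\star-\Phi$ on a ball around the origin tends to $0$ with the radius of the ball.*

*Proof.* Let $z=t_\theta(x)-t^\star(x)$. For small $w$, the ray from $t^\star(x)$ in direction $\omega$ leaves $B_{r^\star+\rho}(t_\theta(x))$ at distance $r^\star+\tilde\ell(w)$, where
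$$\tilde\ell(w)=\langle z,\omega\rangle+\sqrt{(r^\star+\rho)^2-|z|^2+\langle z,\omega\rangle^2}-r^\star .$$
We have $\tilde\ell(0)=0$, and $\nabla\tilde\ell(w)\to\nabla\ell$ as $w\to0$, uniformly in $(x,\omega)$. In polar coordinates,
$$P(w)-p^\star=\int H(\tilde\ell(w))\,dM,\qquad H(s)=\int_{r^\star}^{r^\star+s}r\,f(t^\star(x)+r\omega|x)\,dr.$$
Uniformly in $(x,\omega)$, $H'(s)$ tends to $r^\star a$ as $s\uparrow0$ and to $r^\star b$ as $s\downarrow0$.

Fix $\tau>0$ and consider $G(w)=H(\tilde\ell(w))-r^\star\min(a\ell(w),b\ell(w))$. On a small enough ball, the following hold for all $(x,\omega)$. The function $G$ is $C$-Lipschitz, and $|\tilde\ell(w)-\ell(w)|\le\tau|w|$. Wherever $|\ell(w)|>\tau|w|$, the numbers $\ell(w)$ and $\tilde\ell(w)$ have the same sign, and so $|\nabla G(w)|\le\tau$.

Integrating along a segment and applying Fubini's theorem, we find that $\int G\,dM$ has Lipschitz constant at most $C(\tau+\chi(\tau))$ on this ball, where
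$$\chi(\tau)=\sup_{|w|=1}M\{|\ell(w)|\le\tau\}.$$
Finally, $\chi(\tau)\to0$ as $\tau\to0$. Otherwise, compactness of the sphere would give a unit vector $w$ with $M\{\ell(w)=0\}>0$. ∎

The next lemma takes the place of inequality (4).

**Lemma 3.** *Let $\Delta(u,v)=\Phi(u+v)-\Phi(u)-\Phi(v)$. For nonzero $u,v$,*
$$\Delta(u,v)\ge\min(|u|,|v|)\;\Delta\big(u/|u|,\,v/|v|\big)\ge0.$$
*If moreover $\nabla_\theta\Phi(v)=0$ and the last coordinate of $u$ is positive, then $\Phi(u)>0$ or $\Delta(u,v)>0$.*

*Proof.* Since $\min(as,bs)=bs-(a-b)\max(-s,0)$,
$$\Delta(u,v)=r^\star\!\int_{\{\ell(u)\ell(v)<0\}}(a-b)\min(|\ell(u)|,|\ell(v)|)\,dM.$$
This gives the first claim. If $\Delta(u,v)=0$, then $\ell(u)$ and $\ell(v)$ have the same sign almost everywhere, and (6) gives $\Phi(u)=\langle\nabla\Phi(v),u\rangle$. Under the additional hypotheses, this is $\partial_\rho\Phi(v)$ times the last coordinate of $u$, which is positive. ∎

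### 3.4. Inlier rate estimation in the gap model

Fix any $0<p_-<p^\star<p_+<1$.

**Theorem 2.** *For a gap model and a regular family, there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, the rate $p^\star$ is the unique minimizer of $V_\delta$ on $[p_-,p_+]$.*

**Theorem 3.** *Assume in addition that the sets $A_w$ form a class of finite VC dimension. There are $C,\delta_0>0$, depending only on the model, the family and $p_\pm$, with the following property. Draw $n\ge2$ independent matches, and let $k^\star$ be the number of inliers among them. Let $\alpha\in(0,1)$, and suppose that*
$$C\zeta_n\le\delta\le\delta_0,\qquad\text{where }\ \zeta_n=\varepsilon+\frac{\log(n/\alpha)}{n}.$$
*Then, with probability at least $1-\alpha$, Algorithm IRE satisfies*
$$|\hat k-k^\star|\le Cn\zeta_n,\qquad|\hat\theta|+|\hat r-r^\star|\le C\zeta_n,$$
*and the test $\mathrm{err}(t_{\hat\theta},m)\le\hat r$ mislabels at most $Cn\zeta_n$ of the matches.*

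For homographies and their subgroups, $A_w$ is defined by one polynomial inequality of degree at most four in $(x,y)$, so the VC dimension is finite [4].

For example, take $\varepsilon=\alpha=1/n$ and $\delta=n^{-1/2}$. These values satisfy the hypothesis for large $n$ and require no knowledge of the model. Then $|\hat k-k^\star|=O(\log n)$ with probability at least $1-1/n$. Since $k^\star$ is binomial,
$$\sqrt n\,(\hat k/n-p^\star)\ \Rightarrow\ \mathcal N\big(0,\,p^\star(1-p^\star)\big).$$
This is the same limit law as for an observer who is told which matches are inliers.

**A common setting.** We derive both theorems from one deterministic statement. An *instance* consists of a search set $S$ and a probability measure $\nu$ on $X\times I_2$. Either $S=\Theta$, in which case $\varepsilon=0$ and *size* means $\mathrm{Vol}$, or $S$ is an $\varepsilon$-grid and *size* means cardinality. We require $\hat P(w)=\nu(A_w)$ to satisfy, for some $\lambda\ge0$ and all $w,w'$,
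$$\big|(\hat P-P)(w)-(\hat P-P)(w')\big|\le\sqrt{\lambda|w-w'|}+\lambda.\tag{7}$$
Put $\zeta=\varepsilon+\lambda$ and $p_0=\hat P(0)$. Both $\hat P$ and $P$ equal $0$ at negative radii and $1$ at large radii. So (7) implies $\sup|\hat P-P|=O(\sqrt\lambda)$ as $\lambda\to0$.

Let $v_p=(\theta_p,\rho_p)$ minimize $\rho$ subject to $\theta\in S$ and $\hat P(\theta,\rho)\ge p$. The minimum exists because error quantiles are Lipschitz in $\theta$. Put
$$\hat\Omega(p)=\{\theta\in S:\hat P(\theta,\rho_p+\delta)\ge p\}.$$

**Lemma 4.** *Let $s=p-p_0$. If $|s|,\zeta\le c$, then*
$$|v_p|\le C(|s|+\zeta),\qquad|s|\le C(|v_p|+\zeta),\qquad\hat\Omega(p_0)\subseteq B_{C(\delta+\zeta)}.$$

*Proof.* Combine Lemma 1 with (7), using $\sqrt{\lambda z}\le\tau z+\lambda/\tau$ for a small fixed $\tau$. This gives
$$|\hat P(w)-\hat P(w')|\le C|w-w'|+C\lambda,\tag{8}$$
$$\hat P(w)-p_0\le C\rho_+-c|w|+C\lambda\qquad(\rho\ge-r^\star),\tag{9}$$
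and $\hat P(0,\rho)-p_0\ge c\rho-C\lambda$ for $0\le\rho\le c$.

The set $S$ has a point within $\sqrt\eta\,\varepsilon$ of $0$. The last bound and (8) therefore give $\rho_p\le C(|s|+\zeta)$. Applying (9) at $v_p$ proves the first claim. Applying it at $(\theta,\rho_{p_0}+\delta)$, for $\theta\in\hat\Omega(p_0)$, proves the third. The second follows from (8), because $\hat P(\theta_p,\rho)<p\le\hat P(v_p)$ for every $\rho<\rho_p$. ∎

**Proposition 1.** *There are $K,\delta_0>0$ such that the following holds in every instance with $K\zeta\le\delta\le\delta_0$. If $p\in[p_-,p_+]$ and $|p-p_0|>K\zeta$, then $\hat\Omega(p)$ has strictly larger size than $\hat\Omega(p_0)$.*

*Proof.* Otherwise there is a sequence of counterexamples with
$$s=p-p_0\ne0,\qquad\delta\to0,\qquad\zeta=o(\mu),\quad\text{where }\mu=\min(\delta,|s|).$$
All limits below are along this sequence. We pass to subsequences freely, and constants may depend on the sequence. We may assume that either $s\to0$ or $|s|$ is bounded away from $0$.

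**Case 1: $s\to0$.** Write $v=v_p$. By Lemma 4, $|v|\asymp|s|$ and $\rho_{p_0}=O(\zeta)$. Let $F=\hat P-p_0-\Phi$, so that $F(0)=0$. Lemma 2 and (7) show that, for any sequence $z>0$ with $\zeta=o(z)$,
$$w,w'\to0\ \text{ and }\ |w-w'|=O(z)\quad\Longrightarrow\quad F(w)-F(w')=o(z).\tag{10}$$

*Step 1: the best fit is stationary for $\Phi$.* Let $v/|v|\to\bar v=(\bar\theta,\bar\rho)$. Suppose that $\bar\theta$ does not maximize $\Phi(\cdot,\bar\rho)$. By continuity, there are $h$ and $\rho'<\bar\rho$ with $\Phi(h,\rho')>\Phi(\bar v)$. Choose $\theta'\in S$ within $\sqrt\eta\,\varepsilon=o(|v|)$ of $|v|h$. By (10), eventually
$$\hat P(\theta',|v|\rho')-\hat P(v)=|v|\big(\Phi(h,\rho')-\Phi(\bar v)+o(1)\big)>0,$$
while $|v|\rho'<\rho_p$. This contradicts the minimality of $\rho_p$. Hence $\nabla_\theta\Phi(\bar v)=0$.

*Step 2: shifting by the best fit leaves a margin.* For $\theta\in\hat\Omega(p_0)$, put $u=(\theta,\rho_{p_0}+\delta)$. We claim that, along a subsequence,
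$$\hat P(u+v)\ge p+c\mu\qquad\text{for all }\theta\in\hat\Omega(p_0).\tag{11}$$
It suffices to treat one $\theta$ for each term of the sequence, chosen so that the left side is within $\mu^2$ of its infimum. By Lemma 4, $|u|\asymp\delta$, and we may assume that $u/|u|$ tends to a vector $\bar u$ with positive last coordinate.

By (10), $F(u+v)-F(u)-F(v)=o(\mu)$. To see this, compare $u+v$ with the longer of $u,v$, and compare the shorter with $0$. Since $\hat P(v)\ge p$,
$$\hat P(u+v)-p\ \ge\ \hat P(u+v)-\hat P(v)\ =\ \big[\hat P(u)-p_0\big]+\Delta(u,v)+o(\mu).$$
Both main terms on the right are nonnegative. By Step 1 and Lemma 3, $\Phi(\bar u)>0$ or $\Delta(\bar u,\bar v)>0$. In the first case, (10) gives $\hat P(u)-p_0=|u|(\Phi(\bar u)+o(1))\ge c\mu$. In the second, Lemma 3 gives $\Delta(u,v)\ge c\mu$. This proves (11).

*Step 3: comparing sizes.* Write $\Omega_0=\hat\Omega(p_0)$. We have $u+v=(\theta+\theta_p,\ \rho_p+\delta+O(\zeta))$. By (8) and (11), with a smaller $c$,
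$$\hat\Omega(p)\supseteq S\cap\big(\Omega_0+\theta_p+B_{c\mu}\big).\tag{12}$$
The set in parentheses shrinks to the origin, so it eventually lies in $\Theta$.

Suppose $S$ is a grid. Since $\varepsilon=o(\mu)$, the ball $\theta_p+B_{c\mu}$ contains two distinct vectors of $\varepsilon\mathbb Z^\eta$. So $\hat\Omega(p)$ contains two different translates of the finite nonempty set $\Omega_0$, and has more elements than $\Omega_0$.

Suppose $S=\Theta$. Then $\Omega_0$ is compact and contains a neighborhood of $\theta_{p_0}$, so its Lebesgue measure satisfies $0<|\Omega_0|\le C\delta^\eta$. The Brunn–Minkowski inequality, $|A+B|^{1/\eta}\ge|A|^{1/\eta}+|B|^{1/\eta}$, gives
$$|\Omega_0+B_{c\mu}|-|\Omega_0|\ge c'|\Omega_0|\,\mu/\delta.$$
Since the density of $\mathrm{Vol}$ is Lipschitz, translating $\Omega_0$ by $\theta_p$ changes its volume by at most $C|s||\Omega_0|$. Since that density is bounded below, (12) yields
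$$\mathrm{Vol}\,\hat\Omega(p)-\mathrm{Vol}\,\Omega_0\ge|\Omega_0|\,\big(c''\mu/\delta-C|s|\big).$$
This is eventually positive, because $\mu/(\delta|s|)=1/\max(\delta,|s|)\to\infty$. For either kind of search set we have a contradiction.

**Case 2: $|s|$ is bounded away from $0$.** Let $p\to\bar p\in[p_-,p_+]\setminus\{p^\star\}$ and $v_p\to\bar v=(\bar\theta,\bar\rho)$. We have $\hat P(v_p)\ge p$, and $\hat P(\theta,\rho_p-\delta)<p$ for all $\theta\in S$. Moreover, $\hat P\to P$ uniformly, and $S$ becomes dense in $\Theta$ by (R1). Therefore
$$P(\bar v)=\max_{\theta\in\Theta}P(\theta,\bar\rho)=\bar p.$$
Since $\max_\theta P(\theta,0)=p^\star$ and $\bar p>0$, we have $\bar\rho\ne0$ and $\bar\rho>-r^\star$. By Lemma 1, $P$ is $C^1$ near $\bar v$, with gradient $(g,g_0)$ at $\bar v$, where $g_0>0$.

Choose balls with $\theta_p\in B_R(o)\subseteq\Theta$, let $o\to\bar o$, and put $N=\bar o-\bar\theta$. Then $\bar\theta$ maximizes $P(\cdot,\bar\rho)$ on $B_R(\bar o)$. If $|N|<R$, then $g=0$, and we put $U=\mathbb R^\eta$. If $|N|=R$, then $g$ is a multiple of $N$, and we put
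$$U=\{h:\langle N,h\rangle>0,\ \langle g,h\rangle+g_0>0\}.$$
In both cases $U$ contains an open slab. As $\eta\ge2$, it contains compact boxes $Y$ of arbitrarily large measure.

Fix such a box. Expanding $|\theta_p+\delta h-o|^2$ shows that eventually $\theta_p+\delta Y\subseteq B_R(o)$. By (7), uniformly for $h\in Y$,
$$\hat P(\theta_p+\delta h,\rho_p+\delta)=\hat P(v_p)+\delta\big(\langle g,h\rangle+g_0+o(1)\big)\ge p.$$
So $\hat\Omega(p)\supseteq S\cap(\theta_p+\delta Y)$, whereas $\hat\Omega(p_0)\subseteq B_{C\delta}$ by Lemma 4. Since $\varepsilon=o(\delta)$, the ratio of their sizes is eventually at least $c|Y|$, with $c$ independent of $Y$. Taking $Y$ large gives a contradiction. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $\nu=\mathbb P$, $S=\Theta$ and $\zeta=0$. ∎

*Proof of Theorem 3.* Let $\nu$ be the empirical measure, so that $p_0=k^\star/n$. We use the relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1]. For a class of sets with shatter coefficient $\Pi$, put $\xi=4(\log\Pi(2n)+\log(8/\alpha))/n$. With probability at least $1-\alpha$, every set $A$ in the class satisfies both $\mathbb P(A)-\nu(A)\le\sqrt{\xi\,\mathbb P(A)}$ and $\nu(A)-\mathbb P(A)\le\sqrt{\xi\,\nu(A)}$. These imply
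$$|\nu(A)-\mathbb P(A)|\le\sqrt{\xi\,\mathbb P(A)}+\xi.\tag{13}$$

Apply this to the sets $A_w\setminus A_{w'}$. If the $A_w$ have VC dimension $D$, Sauer's lemma gives $\Pi(2n)\le(2n+1)^{2D}$. By part 1 of Lemma 1, (7) then holds with $\lambda=C\log(n/\alpha)/n$, so $\zeta\asymp\zeta_n$.

For small $\delta_0$ we have $p_0\in[p_-,p_+]$, so $k^\star$ is among the candidates of the algorithm. The count in its second step is the size of $\hat\Omega(k/n)$. Proposition 1 therefore gives $|\hat k-k^\star|\le Kn\zeta$. Lemma 4 shows that $v=(\hat\theta,\hat r-r^\star)$ has norm at most $C\zeta$. The mislabeled matches are those in $A_v\triangle A_0$, and by (13) and Lemma 1 there are at most $Cn\zeta$ of them. ∎

## 4. Limits of the Estimator

### 4.1. Gaussian noise

We now consider the extension to Gaussian inliers suggested in [7], again ignoring the frame. Here $p^\star$ denotes the weight of the Gaussian component, and
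$$f(y|x)=\phi(|y-t^\star(x)|),\qquad\phi(r)=\frac{p^\star}{2\pi\sigma^2}e^{-r^2/2\sigma^2}+b,\qquad b>0.$$

**Proposition 2.** *Let $\beta=2\pi\sigma^2b/p^\star$, let $u_0>0$ solve $(2u_0-1)e^{u_0}=1/\beta$, and put*
$$p_\infty=p^\star\big(1-\beta(u_0-1)\big).$$
*For any regular family and any interval $[p_-,p_+]\subset(0,1)$ containing $p_\infty$, the minimizers of $V_\delta$ on this interval tend to $p_\infty$ as $\delta\to0$. The limit equals $p^\star$ only when $\beta=1/e$.*

*Proof.* Let $Q(z,r)=\int_{B_r(z)}\phi(|y|)\,dy$. Since $\phi$ is strictly decreasing, $Q(z,r)<Q(0,r)$ for $z\ne0$. So $r=r_{\min}(p)$ solves
$$p=Q(0,r)=p^\star(1-e^{-u}+\beta u),\qquad u=r^2/2\sigma^2.\tag{14}$$
The function $Q$ is smooth and rotation invariant in $z$. By the divergence theorem, its Laplacian in $z$ at $0$ is $2\pi r\phi'(r)$. Hence
$$Q(0,r)-Q(z,r)=\tfrac\pi2\,r|\phi'(r)|\,|z|^2+O(|z|^4).$$

A parameter $\theta$ belongs to $\Omega_\delta(p)$ exactly when
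$$\mathbb E\big[Q(0,r+\delta)-Q(t_\theta(x)-t^\star(x),r+\delta)\big]\le Q(0,r+\delta)-Q(0,r).$$
The right side is $2\pi r\phi(r)\delta(1+o(1))$. By (R3) and compactness, all such $\theta$ tend to $0$ with $\delta$. Uniformly in $p\in[p_-,p_+]$, the set $\Omega_\delta(p)$ therefore lies between two ellipsoids of the form
$$\mathbb E|J_x\theta|^2\le(4\pm o(1))\,\delta\,\phi(r)/|\phi'(r)|.$$
So $\delta^{-\eta/2}V_\delta(p)$ converges uniformly to a positive multiple of $(\phi(r)/|\phi'(r)|)^{\eta/2}$.

The ratio $\phi/|\phi'|$ is proportional to $u^{-1/2}(1+\beta e^u)$. Its derivative has the sign of $(2u-1)\beta e^u-1$, so its unique minimizer is $u_0$. Substituting $e^{-u_0}=\beta(2u_0-1)$ in (14) gives $p_\infty$. ∎

Thus IRE selects the radius at which the log-density falls fastest, whatever the regular family. For $\beta<1/e$ it underestimates the rate, with relative error at most $\beta\log(1/\beta)$. For example, $p^\star=0.08$, $b=0.92$ and $\sigma=0.025$ give $p_\infty\approx0.076$.

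### 4.2. The image frame

Theorem 2 cannot include $p=1$, even for translations and constant densities. Take $I_2=[0,1]^2$, $X=[\frac14,\frac34]^2$, $r^\star<\frac14$, and $t_\theta(x)=x+\theta$ for $|\theta|\le1$, with Lebesgue measure. Let $a>b$ be constants with $\kappa=b/(a-b)\ge1/20$.

The support of $y-x$ is a square centered at $0$, and $r_{t_\theta}(1)$ is the distance from $\theta$ to its farthest corner. Hence
$$r_{t_\theta}(1)\ge r_{t_0}(1)+(|\theta_1|+|\theta_2|)/\sqrt2,$$
which gives $V_\delta(1)\le4\delta^2$.

For small $\delta$ and $|\theta|=O(\delta)$, the discs relevant at $p^\star$ stay inside the frame, so (3) applies. By (5), $D_{r^\star}(d)\le(d-\delta)_+$. Thus $\Omega_\delta(p^\star)$ contains the disc of radius $(1+\pi\kappa)\delta$, and
$$V_\delta(p^\star)\ge\pi(1+\pi\kappa)^2\delta^2>4\delta^2\ge V_\delta(1).$$

## 5. Discussion and Future Work

The conjecture of [7] has two parts. The extension to other transformation groups holds in full in their model. The extension to other distributions holds for regular families and small tolerances when there is a density gap, and fails in general for Gaussian noise.

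Several questions remain. The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. Theorem 3 requires $\delta$ to be at least a sufficiently large multiple of $\varepsilon$, so it does not cover the choice $\delta=\varepsilon$ used in the experiments of [7]. It is also a statistical guarantee only: the grid has order $\varepsilon^{-\eta}$ points, and it would be useful to reach the same accuracy by adaptive refinement. Finally, we have not determined whether the factor $\log n$ can be removed at a fixed confidence level.
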